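# Solving All-Fill Instances of Three-Dimensional Bin Packing with Finely Randomized Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

An all-fill instance of three-dimensional bin packing is obtained by cutting some bins, without waste, into $n$ rectangular items. Repacking the items is strongly NP-hard, and such instances serve as difficult benchmarks. We show that they become easy when the cut positions are random at a sufficiently fine scale, even if the cutting pattern is adversarial and hidden. If each position carries $(n+2)^2$ random bits, an optimal packing is found in polynomial time with probability at least $1-2^{-n}$, for every pattern and any number of bins. The reason is that the three coordinate axes can be solved independently. For patterns with the largest possible number of independent cuts, including those produced by recursive guillotine or planar cutting, $O(\log n)$ bits give success with high probability. The time is then polynomial for one bin, and for a fixed number of bins with polynomially bounded sides.

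## 1 Introduction

Suppose that $m$ identical *bins* of width $W$, height $H$ and depth $D$ are cut into $n$ rectangular *items*, and that we receive only the integer sizes $w_j,h_j,d_j$ of each item $j\in J=\{1,\dots,n\}$. The *Three-Dimensional Bin Packing Problem* (3D-BPP) asks for an orthogonal packing, without rotation, into as few bins as possible. Here the optimal value $m$ is known from the total volume, and the task is to find an *exact filling* of $m$ bins.

Martello, Pisinger and Vigo [13] introduced such *all-fill* instances for 3D-BPP, generating them by recursive random cutting of three bins. Their exact algorithm solved none with 50 or more items, and at 90 items their heuristics used about twice the optimal number of bins. Zero-waste benchmarks are also common in two dimensions (see, e.g., Hopper and Turton [9]). In the worst case, finding an exact filling is strongly NP-hard even for one bin cut in guillotine fashion, since items of size $w_j\times1\times1$ encode 3-Partition. We ask whether the difficulty survives when the pattern is arbitrary but the cuts are placed at random.

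Three lines of earlier work are relevant.

- *Exact algorithms.* The algorithm of [13] was shown by den Boef et al. [5] to enumerate only the so-called robot packings. An algorithm for unrestricted packings was given by Fekete, Schepers and van der Veen [7]. These methods take exponential time.

- *Algebra of dissections.* The additivity of the tensor product of the side lengths goes back to Dehn [4], and has been used algorithmically by Eppstein [6]. The representation of a planar dissection by a digraph is due to Brooks, Smith, Stone and Tutte [2].

- *Lattice reduction.* Lagarias and Odlyzko [10] and Frieze [8] solve random subset-sum instances whose numbers have quadratically many bits. The work closest to ours is that of Connelly, Gortler and Theran [3]. They combine lattice reduction with graph realization to recover a 3-connected graph, randomly placed on a line, from its edge lengths. We borrow both steps.

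To our knowledge, no polynomial-time guarantee was known for general all-fill instances in two or more dimensions. The result of [3] does not by itself give one. The graph that a pattern defines on an axis need not be 3-connected, so the lengths may admit exponentially many layouts on each axis, and these apparently have to be coordinated.

Section 2 describes the model. In Section 3 we prove that no coordination is needed, and obtain a polynomial algorithm for all patterns when each cut has $(n+2)^2$ random bits. We also show that lowering the exponent 2 would do the same for random subset sum. Sections 4 and 5 give a different algorithm, without lattices, that needs only $O(\log n)$ bits when the pattern has the maximum number of independent cuts.

Throughout, index $0$ denotes the bin, so that $(w_0,h_0,d_0)=(W,H,D)$, and $M=\max\{W,H,D\}$.

## 2 Cutting patterns

For each axis, take a finite set of *walls*. Two of them are the lower and upper *boundary* walls, and the others are *interior*. Assign to each item a lower and an upper wall on each axis, and assign the boundary walls to index $0$. The *formal width* of $j$ is the vector
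$$\mathbf w_j=e_{\text{upper }x\text{-wall of }j}-e_{\text{lower }x\text{-wall of }j}$$
in the rational space with one basis vector $e_u$ per $x$-wall $u$. Define $\mathbf h_j$ and $\mathbf d_j$ likewise, and let $\tau_j=\mathbf w_j\otimes\mathbf h_j\otimes\mathbf d_j$.

A *positioning* $p$ gives each wall a real coordinate, with $0$ for the lower boundary walls and $W,H,D$ for the upper ones. Extending $p$ linearly gives the sizes $w_j=p(\mathbf w_j)$, $h_j=p(\mathbf h_j)$ and $d_j=p(\mathbf d_j)$. We call $p$ *admissible* if all sizes are positive.

A *pattern* is a system of walls that has an admissible positioning, together with a partition of $J$ into sets $J_1,\dots,J_m$, such that each interior wall is used by items of exactly one set $J_b$, and
$$\sum_{j\in J_b}\tau_j=\tau_0\qquad(b=1,\dots,m).\tag{1}$$
The sizes given by an admissible positioning form an *instance* of the pattern.

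**Lemma 1** *(a) If (1) holds and $p$ is admissible, then placing each item between its walls fills each bin exactly. (b) Every exact filling arises in this way from a pattern, with one interior wall for each distinct interior coordinate of item faces in each bin.*

**Proof** Map $e_u$ to the indicator function of $(-\infty,p(u))$, and tensor products to products of functions of $x$, $y$ and $z$. Then $\tau_j$ is mapped to the indicator of the half-open box occupied by $j$. So (1) implies that the indicators of the items of $J_b$ add up to that of the bin, which proves (a). In (b), the indicators associated with the walls of one bin on one axis are linearly independent. The map is therefore injective on the tensors formed from these walls, and (1) follows. □

Any admissible positioning can be perturbed to a *separated* one: an admissible positioning in which different walls of an axis have different coordinates.

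Let $G_x$ be the digraph on the $x$-walls with an arc $j$ from the lower to the upper wall of $j$, for $j=0,\dots,n$. In a separated positioning, consider a generic line parallel to the $x$-axis through item $j$. The items it meets form a directed path between the boundary walls. Hence $G_x$ is connected, and each item arc lies on a cycle with arc $0$. In particular, the formal widths span all vectors with coordinate sum zero. The *relation space*
$$K_x=\Big\{c\in\mathbb Q^{n+1}:\sum_{j=0}^n c_j\mathbf w_j=0\Big\}$$
is the cycle space of $G_x$. The same notation is used for the other axes.

Now fix a pattern and integers $W,H,D$. A random admissible integer positioning, and the resulting instance, are called *$N$-random* if the interior walls can be ordered so that each takes any given coordinate with probability at most $1/N$, conditionally on the preceding ones. Informally, each cut has $\log_2N$ random bits. Our algorithms see only the sizes.

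For example, take any integer exact filling, scale it by any integer $\Lambda\ge N$, and move each interior wall by an independent uniform amount in $\{0,\dots,N-1\}$. The result is $N$-random, and the relative perturbation is arbitrarily small for large $\Lambda$. The model is thus a form of smoothed analysis [15] that preserves zero waste.

**Lemma 2** *Let $\mathbf v\ne0$ be a fixed linear combination of the formal sizes on one axis. For an $N$-random positioning, $\Pr[p(\mathbf v)=0]\le1/N$.*

**Proof** If $\mathbf v$ involves interior walls, condition on all the walls preceding the last of them. At most one value of that wall gives $p(\mathbf v)=0$. Otherwise $\mathbf v$ is a nonzero multiple of the formal size of the bin, and $p(\mathbf v)\neq0$. □

## 3 Arbitrary patterns

### 3.1 Placing the items one axis at a time

Assume for the moment that the relation spaces are known. Choose a basis among the formal widths and express the others in it, which can be done from $K_x$ alone. The resulting matrix is a network matrix. A directed tree and a digraph representing a given network matrix can be found in polynomial time (see Schrijver [14], Section 20.1). We can therefore construct a connected digraph with cycle space $K_x$, although it need not be isomorphic to $G_x$.

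```
algorithm PLACE:
begin
  for each axis a do
    begin
      find any connected digraph with arcs 0,...,n and cycle space K_a;
      give the tail of arc 0 coordinate 0, and propagate coordinates
        along a spanning tree, using the sizes as arc lengths;
      give each item the coordinate of the tail of its arc
    end;
  assign the items to bins by solving the linear system (2) below
end.
```

**Theorem 1** *Given an instance of any pattern, together with $K_x$, $K_y$ and $K_z$, PLACE finds an exact filling in polynomial time, whichever three digraphs it chooses.*

**Proof** Use primes for the formal sizes and tensors defined by the chosen digraphs. The vectors $\mathbf w'_j$ satisfy exactly the same linear relations as the $\mathbf w_j$. So there is an isomorphism $\varphi_x$ between their spans with $\varphi_x(\mathbf w_j)=\mathbf w'_j$, and similarly for $y$ and $z$. Applying $\varphi_x\otimes\varphi_y\otimes\varphi_z$ to (1) gives
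$$\sum_{j\in J_b}\tau'_j=\tau'_0\qquad(b=1,\dots,m).$$
The computed $x$-coordinates define a linear functional that agrees with $p\circ\varphi_x^{-1}$ on the arcs of a spanning tree, hence on all arcs. Thus every arc has the prescribed length, and likewise on the other axes. By Lemma 1(a), each set $J_b$ fills a bin exactly at the new coordinates.

It remains to find these sets. Consider the linear system
$$\sum_{j\in J}c_j\tau'_j=c_0\tau'_0,\tag{2}$$
which has the same solutions as the system without primes. We claim that $(c_1,\dots,c_n)$ extends to a solution if and only if it is constant on each $J_b$. Sufficiency follows from (1).

For necessity, let $\sigma_b=\sum_{j\in J_b}c_j\tau_j$. A basis tensor involving an interior wall can occur in only one $\sigma_b$, and does not occur in $\tau_0$, so it occurs in no $\sigma_b$. Thus $\sigma_b$ involves only boundary walls. It also lies in the tensor product of the three zero-sum spaces, so it is a multiple of $\tau_0$. Passing to indicator functions shows that $c$ is constant on $J_b$.

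Hence items $i$ and $j$ share a bin exactly when $c_i=c_j$ throughout a basis of solutions of (2). □

### 3.2 Finding the relations

Call an integer instance *generic* if every $c\in\mathbb Z^{n+1}$ with $\max_j|c_j|\le2^n$ and $\sum_jc_jw_j=0$ belongs to $K_x$, and similarly for the other axes. The lattice argument below follows [3, 8, 10].

**Theorem 2** *There is a polynomial-time algorithm that finds an exact filling for every generic instance of every pattern. If $N\ge2^{(n+2)^2}$, an $N$-random instance is generic with probability at least $1-2^{-n}$.*

**Proof** Consider the lattice of rank $n+1$ consisting of the vectors
$$\Big(c,\ (2^n+1)\sum_{j=0}^n c_jw_j\Big),\qquad c\in\mathbb Z^{n+1}.$$
The LLL algorithm finds in polynomial time a basis with the following property ([11], Proposition 1.12): if the lattice contains $k$ independent vectors of norm at most $R$, then the first $k$ basis vectors have norm at most $2^{n/2}R$.

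Let $k=\dim K_x$. The fundamental cycles of $G_x$ give $k$ independent lattice vectors of norm at most $\sqrt{n+1}\le2^{n/2}$. So at least $k$ basis vectors have norm at most $2^n$. Every lattice vector that short has last coordinate zero, and by genericity its part $c$ lies in $K_x$. The short basis vectors therefore yield a basis of $K_x$. We obtain $K_y$ and $K_z$ in the same way and apply Theorem 1.

On each axis there are at most $(2^{n+1}+1)^{n+1}\le2^{(n+1)(n+2)}$ vectors $c$ to consider. By Lemma 2, genericity fails with probability at most $3\cdot2^{(n+1)(n+2)}/N<2^{-n}$. □

The same proofs apply in any fixed dimension $k$, with failure probability at most $k2^{-n-2}$. If the bin sides are random too, even the orientation of the items may be hidden.

**Corollary 1** *Suppose that the upper boundary walls are included among the random walls in the definition of an $N$-random instance, and that $N\ge2^{(3n+4)^2}$. If each item is given as an unordered triple of sizes, orientations and an exact filling can be found in polynomial time with probability at least $1-2^{-n}$.*

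**Proof** Pool the $3n+3$ sizes. Lemma 2 now holds for combinations involving several axes, since every nonzero combination involves a random wall. The proof of Theorem 2, with $3n+2$ in place of $n$, recovers $K_x\oplus K_y\oplus K_z$ with its coordinates permuted. Every item arc lies on a cycle with arc $0$ of its axis, so the associated matroid has exactly three connected components, one per axis. Gaussian elimination finds them and thereby orients the items. Theorem 1 then applies. □

The quadratic number of bits matches a known obstacle. In *random subset sum*, $a_1,\dots,a_k$ are independent and uniform in $\{1,\dots,N\}$, the target is $t=\sum_{i\in S}a_i$ for a fixed hidden set $S$, and any subset with sum $t$ is sought. We know of no polynomial algorithm for this problem when $\log N=\Theta(k^{2-\varepsilon})$ with $0<\varepsilon<1$.

**Proposition 1** *Random subset sum reduces, with no loss in success probability, to finding an exact filling for an $N$-random instance with two bins and $k+2$ items.*

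**Proof** Let $A=\sum_ia_i$, $W=kN+1$ and $H=D=1$. Take items of unit height and depth, with widths $a_1,\dots,a_k$, $W-t$ and $W-(A-t)$. In the pattern, the first bin holds the items of $S$ followed by the item of width $W-t$. The second holds the other $a_i$ followed by the last item. The interior walls lie at partial sums of the $a_i$, so the instance is $N$-random. The two added items have total width $2W-A>W$. In any exact filling, the items sharing a bin with $W-t$ are therefore a subset of the $a_i$ with sum $t$. □

## 4 A single bin with few random bits

In this section $m=1$. We use the interaction between the axes to find the relation spaces from relations with at most three terms.

### 4.1 Counting the walls

Fix a separated positioning, and subdivide the bin into grid cells by the planes of all walls. We identify an interior wall with the union of the grid squares in its plane that separate two different items.

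**Property 1** *Let $q$ and $q'$ be grid squares in the plane of an interior wall $u$, with $q$ in $u$ and $q'$ not in $u$. Suppose that they share an edge, lying in the plane of a perpendicular wall $v$. Then both squares of that plane along this edge belong to $v$.*

**Proof** One item contains both cells adjacent to $q'$. Being a box, it contains both or neither of the cells adjacent to $q$. As $q$ is in $u$, it contains neither. □

**Lemma 3** *A single-bin pattern has at most $n-1$ interior walls. If it has exactly $n-1$, the following hold, with (a) valid for every permutation of the axes and (b), (c) for every separated positioning.*

*(a) If $\sum_{j\in J}c_j\,\mathbf w_j\otimes\mathbf d_j=c_0\,\mathbf w_0\otimes\mathbf d_0$, there is a linear functional $f$ with $f(\mathbf h_j)=c_j$ for $j=0,\dots,n$.*

*(b) Every interior wall is a rectangle.*

*(c) Suppose that some of the interior walls are precisely the cuts of a division of the bin into boxes, containing $n_1,\dots,n_k$ items. Then box $l$ has exactly $n_l-1$ interior walls, and no wall is interior to two boxes.*

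**Proof** Let $n_x,n_y,n_z$ count the interior walls on each axis, and let $r$ be the rank of the tensors $\mathbf w_j\otimes\mathbf d_j$, $j=0,\dots,n$. Call the pair (lower $x$-wall, lower $z$-wall) of an item its *corner*. When pairs are ordered lexicographically by position, the corner is the first nonzero coordinate of $\mathbf w_j\otimes\mathbf d_j$. So $r$ is at least the number of distinct corners.

For an interior $x$-wall $u$, let $\lambda(u)$ be the $z$-wall at the smallest $z$-coordinate reached by $u$. The item to the right of a square of $u$ attaining this coordinate has corner $(u,\lambda(u))$. Symmetrically, each interior $z$-wall $v$ gives a corner $(\mu(v),v)$, where $\mu(v)$ is the $x$-wall at the smallest $x$-coordinate reached by $v$. If $\lambda(u)$ is interior, Property 1 shows that it extends to the left of $u$, so $\mu(\lambda(u))\ne u$. All these corners are therefore distinct. Adding the corner at the origin gives
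$$r\ge n_x+n_z+1.\tag{3}$$

The vectors $c$ satisfying the hypothesis of (a) form a space of dimension $n+1-r$. Applying any functional $f$ to the second factor of (1) shows that this space contains $(f(\mathbf h_j))_{j=0}^n$. Such vectors form a subspace of dimension $n_y+1$. Hence
$$n_y+1\le n+1-r.\tag{4}$$
Together, (3) and (4) give $n_x+n_y+n_z\le n-1$. Assume from now on that equality holds. Then (4) is tight, which proves (a).

Inequality (3) is tight as well, so we have listed all the corners. Suppose that a square $q$ of an interior $x$-wall $u$ has a neighbor outside $u$ in the direction of decreasing $z$, with their common edge in the plane of $v$. By Property 1, the item to the right of $q$ has corner $(u,v)$, and $\mu(v)\ne u$. Hence $v=\lambda(u)$, and the neighbor lies outside the bounding rectangle of $u$. Reflecting and permuting the axes gives the same conclusion for all walls and directions. So each wall fills its bounding rectangle, which proves (b).

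For (c), apply the bound, through Lemma 1(b), to the division into $k$ boxes and to each box. Every wall that is not a cut of the division is interior to some box. Thus $n-1\le(k-1)+\sum_l(n_l-1)=n-1$, and equality gives (c). □

The bound $n-1$ also follows from an inequality of Lovitz and Petrov [12] for minimally dependent sets of product tensors. Box partitions with rectangular walls have been studied combinatorially by Bonichon, Muller and Tanasa [1].

By Lemma 3, a pattern with $m$ bins has at most $n-m$ interior walls. We call it *maximal* if it has exactly $n-m$. A *planar cut* of a box divides one face into rectangles in any way, and extends the division through the box. Guillotine cuts and five-piece pinwheels are examples.

**Proposition 2** *Every filling obtained by recursive planar cuts arises from a maximal pattern.*

**Proof** Given a division of a rectangle into $k$ rectangles, take its maximal interior segments as new walls, breaking the vertical segment at every crossing. Each end of a segment accounts for two rectangle corners. These have the same pair of walls and opposite signs, so they cancel in the tensor sum. All corners but the four outer ones are accounted for exactly once. Hence the tensors of the pieces add up to that of the whole, and there are $(4k-4)/4=k-1$ segments. Starting from $m$ uncut bins, each planar cut thus preserves (1) and adds equally many items and walls. □

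### 4.2 Removing an item

A *reduction* consists of an item $i$ and a set $S$ of one or two other items such that, after permuting the axes if necessary,
$$\mathbf w_i=\sum_{j\in S}\mathbf w_j\qquad\text{and}\qquad\mathbf d_j=\mathbf d_i\quad(j\in S).\tag{5}$$
To *perform* it, delete $i$ and add its height to the height of each item of $S$. The items involved need not be adjacent.

**Lemma 4** *Every maximal single-bin pattern with $n\ge2$ has a reduction.*

**Proof** We use induction on $n$, with a separated positioning. By Lemma 3(b) and Property 1, any edge of an interior wall $u$ that does not lie in the boundary of the bin is contained in a perpendicular wall, which continues on both sides of $u$.

We first show that some interior wall spans the bin in some direction. Consider the interior $y$- and $z$-walls touching the face $x=0$. If there are none, a single item covers that face, and its opposite face is the required wall. Otherwise let $[0,\xi]$ be the longest $x$-range of these walls. If $\xi=W$ we are done, so assume $\xi<W$.

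Project the walls with $x$-range $[0,\xi]$ to segments in the $H\times D$ face. By the choice of $\xi$, each endpoint lies on the boundary of the face or in the relative interior of another of these segments. Maximizing the four functions $\pm y\pm z$ over the segments shows that they touch at least one of any two adjacent sides of the face. They therefore touch two opposite sides. The $x$-wall at $\xi$ is a rectangle whose projection contains all the segments, so it spans the bin.

We may thus assume that some interior walls have $z$-range $[0,D]$. Project all of them to the $W\times H$ face. Again each endpoint lies on the boundary or in the relative interior of another segment. The resulting regions have no reflex angles, so they are rectangles. These walls therefore divide the bin into at least two boxes, whose patterns are maximal by Lemma 3(c). If some box contains two or more items, induction gives a reduction.

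Otherwise every item has formal depth $\mathbf d_0$. Of the $4n$ item faces parallel to the $z$-axis, at least five lie on the boundary: if each of the four lateral faces of the bin met just one, a single item would fill the bin. So the $n-1$ interior walls carry at most $4n-5$ faces, and some wall carries at most three. It has one item on one side and one or two on the other, and these form a reduction. □

The next lemma is stated for any number of bins, for use in Section 5.

**Lemma 5** *Perform a reduction (5) within one bin of a maximal pattern. Then $\mathbf h_i$ is outside the span of the new formal heights. Up to an isomorphism of this span, the new formal sizes are those of a maximal pattern, of which the new numerical sizes are an instance.*

**Proof** By (5), $\mathbf w_i\otimes\mathbf d_i-\sum_{j\in S}\mathbf w_j\otimes\mathbf d_j=0$. Lemma 3(a) gives a functional $f$ with $f(\mathbf h_i)=1$, with $f(\mathbf h_j)=-1$ for $j\in S$, and with $f(\mathbf h_j)=0$ for the other items of that bin and for $j=0$. By adding a constant to its values on the walls, we may assume that $f$ vanishes on both boundary walls. Extend it by zero to the walls of the other bins.

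The new formal heights are $\mathbf h_j-f(\mathbf h_j)\mathbf h_i$. They lie in $\ker f$, which proves the first claim.

Now identify the two $y$-walls of $i$, and delete $i$. These are not both boundary walls, because $f(\mathbf h_i)\ne0$. The identification is a linear map with kernel $\mathbb Q\mathbf h_i$. It sends $\tau_i$ to zero, so (1) holds for the remaining items. It is injective on $\ker f$, and takes the new formal heights to the formal heights of the new system of walls.

The positioning $p-h_if$ gives the two identified walls the same coordinate and produces the new numerical heights, which are positive. Every interior wall had items on both sides, so it is still in use. We have thus obtained a pattern with one item and one interior wall fewer, and it is maximal. □

### 4.3 REFILL: an algorithm for maximal patterns

```
algorithm REFILL:
begin
  while more than one item remains do
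    perform and record the first reduction, in a fixed order,
      whose equalities (5) hold for the numerical sizes;
  undo the reductions to obtain K_x, K_y and K_z;
  apply PLACE to the original items
end.
```

If a step cannot be carried out, the algorithm stops and reports failure.

**Theorem 3** *REFILL runs in time polynomial in $n$ and $\log M$. On an $N$-random instance of a maximal single-bin pattern, it finds an exact filling with probability $1-O(n^4/N)$.*

**Proof** Consider first the *formal run*, in which equalities are tested on the formal sizes. By Lemmas 4 and 5 it continues until one item remains, and this item has the formal sizes of the bin.

Going backwards, we maintain on each axis explicit vectors having the same linear relations as the current formal sizes. Initially the last item and the bin are both represented by the scalar 1. To undo (5), represent $\mathbf w_i$ and $\mathbf d_i$ as (5) prescribes. Represent $\mathbf h_i$ by a unit vector in a new coordinate, and subtract this vector from the heights of the items of $S$. This is correct by the first claim of Lemma 5. Entries at most double at each step, so the relation spaces are obtained in polynomial time. Theorem 1 then gives an exact filling.

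The formal run depends only on the pattern and makes $O(n^4)$ tests. Each asks whether a fixed combination $\mathbf v$ of the original formal sizes on one axis is zero. The numerical run can depart from the formal run only if, for one of these tests, $\mathbf v\ne0$ and $p(\mathbf v)=0$. Lemma 2 gives the stated probability. □

Thus $5\log_2n$ random bits per wall give failure probability $O(1/n)$. Here the numbering of the items is regarded as part of the pattern. If the input order may depend on the sizes, it suffices to shuffle the items first.

## 5 Several bins with few random bits

An item is a *slab* if it agrees with the bin on at least two axes. It is a *$y$-slab* if it has the width and depth of the bin, and similarly for $x$ and $z$. A reduction (5) is *permitted* if $(\mathbf w_i,\mathbf d_i)\ne(\mathbf w_0,\mathbf d_0)$. The algorithm, which again makes its tests on the numerical sizes, is as follows.

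1. Perform permitted reductions, in a fixed order, while any exists. At each one, link $i$ to the items of $S$. Call the connected components of the links *groups*.
2. Stack the surviving items of each group, which will be parallel slabs, into a box called its *block*.
3. Use REFILL to pack the original items of each group into its block.
4. Distribute the blocks among the bins by dynamic programming.

**Theorem 4** *On an $N$-random instance of a maximal pattern with $m$ bins, this algorithm finds an exact filling with probability $1-O(n^4/N)$. Its running time is $(M+1)^{m-1}$ times a polynomial in $n$ and $\log M$.*

**Proof** Steps 1–3 make $O(n^4)$ equality tests outside PLACE. As in Theorem 3, it suffices to analyze the formal run.

A permitted reduction stays within one bin. Indeed, if $\mathbf d_i\ne\mathbf d_0$, all its items share an interior $z$-wall. If $\mathbf w_i\neq\mathbf w_0$, the arcs of $S$ form a directed path between the two $x$-walls of $i$. One end of this path is interior, and so is its middle vertex if there is one. Hence Lemma 5 applies throughout Step 1, and each group lies in one bin.

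We claim that after Step 1 each bin consists of parallel slabs. A bin with at least two items has a reduction by Lemma 4. This is not permitted, so the bin contains a slab, say a $y$-slab. In a separated positioning, divide the bin into *layers* along all the $y$-walls that cover a whole $W\times D$ section. There are at least two layers, and each is maximal by Lemma 3(c). A layer with two or more items would have a reduction. Its item $i$ would have less than the full height of the bin, and would not be a $y$-slab, since a $y$-slab is a layer by itself. The reduction would thus be permitted, a contradiction. This proves the claim, so Step 2 is well defined.

Reductions preserve the sum of the tensors in a group. For a group ending in $y$-slabs, this sum is $\mathbf w_0\otimes\boldsymbol\eta\otimes\mathbf d_0$, where $\boldsymbol\eta$ is the formal height of the block. Passing to indicator functions in a separated positioning of the original pattern, we see that the original items of the group fill a set $[0,W)\times Y\times[0,D)$. They therefore form a union of layers of their original bin.

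Stack these layers. By Lemma 3(c), the result is a maximal single-bin pattern filling the block. Its formal sizes have the same relations as in the original pattern: widths and depths are unchanged, and in both patterns the heights in different layers span independent subspaces. So the formal run of Step 3 succeeds.

Finally, a block equal to the bin is packed alone. The other blocks made of $y$-slabs have total height $m_yH$ for some integer $m_y\le m$, and the original bins show that they can be split into $m_y$ sets of height $H$. If $m_y\ge2$, such a split is found by dynamic programming over the loads of $m_y-1$ bins, with at most $(M+1)^{m-1}$ states per block. The other two directions are treated in the same way. □

## 6 Conclusions

We have shown that an all-fill instance can be solved in polynomial time once the linear relations forced by its pattern are known. With $(n+2)^2$ random bits per wall, these relations can be recovered with high probability for every pattern. For maximal patterns, logarithmically many bits suffice to find an exact filling. In particular, three bins with polynomially bounded sides, cut recursively by guillotine cuts and pinwheels at $n^5$-random positions, are refilled in polynomial time with probability $1-O(1/n)$.

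The results assume zero waste, and we report no computational experiments. They give no guarantee for small bins, such as those of side 100, where accidental equalities among the sizes are frequent. They do show that increasing the numerical precision of such a generator eventually makes its instances easy. It remains open whether logarithmically many bits suffice for every single-bin pattern, and how many items may be discarded after cutting before the problem becomes hard again.
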